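# The Stage Cost of High-Order Runge–Kutta Dynamics That Are $\ell_1$- and $\ell_\infty$-Contractive at Every Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\ell_1$- and $\ell_\infty$-norms, a Runge–Kutta method that preserves contractivity for all contracting systems and all step sizes has order at most one. We determine the cost of passing this barrier when the systems have a bounded condition number $\kappa=\ell/\lambda$, where $\ell$ is the Lipschitz constant and $\lambda$ the contractivity rate. Fix an order $p\ge2$ and a bound $\Lambda\ge1$ on the absolute row sums of the coefficient matrix. We prove that the least number of stages of a method that is strongly contractive at every step size is $\Theta(\kappa/\log\kappa)$, with constants depending on $p$ and $\Lambda$. The lower bound covers fully implicit methods with coefficients of either sign. It shows that, with fewer stages, contractivity already fails at a step size $O((s+\log\kappa)/\ell)$, where $s$ is the number of stages. The upper bound is attained, for every order, by diagonally implicit methods with nonnegative coefficient matrix and nodes in $[0,1]$. The coefficient bound cannot be omitted: at order two, two stages suffice if one node may be of size $\kappa$.

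## 1 Introduction

*Problem Description and Motivation:* A contracting system should be simulated with a step size dictated by accuracy alone. Kawano and Bullo [1] show that algebraically stable methods allow this in the $\ell_2$-norm, since they preserve strong contractivity of Lipschitz systems at every step size. They also give sufficient conditions in the $\ell_1$- and $\ell_\infty$-norms. These involve both the rate $\lambda$ and the Lipschitz constant $\ell$. They allow arbitrary steps for the implicit Euler method, but require $h\le2/\ell$ for the implicit midpoint method.

This paper asks how far such conditions can be improved. Given $\kappa=\ell/\lambda$, can a method of order higher than one contract at every step size, and how many stages does it need?

*Literature Review:* The classical theory concerns weak contractivity, that is, $\kappa=\infty$. Spijker [2] proved that unconditional contractivity in the maximum norm forces order at most one. Kraaijevanger [3] showed that conditional contractivity is governed by the radius of absolute monotonicity $\mathcal C$, and that $\mathcal C>0$ forces order at most six. For the systems considered here, his theory guarantees contraction for $h\le2\mathcal C/(\ell+\lambda)$.

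Recently, Gottlieb et al. [4] proved the conjectured bound $\mathcal C\le2s$ for all $s$-stage methods of order at least two. They interpret the method as an absorbing Markov chain and apply the least-variability theorem of Aldous and Shepp [5]. We borrow this interpretation. Their argument needs nonnegative transition weights, whereas strong contractivity leaves room for negative ones. For the forward and implicit Euler methods under strong contractivity in non-Euclidean norms, see [6].

*Contributions:* First, we prove a stage barrier. A method of order at least two with bounded coefficient matrix and $s\le\varepsilon_0\kappa/\log\kappa$ stages loses contractivity at some $h=O((s+\log\kappa)/\ell)$. Thus the restriction of [4] survives strong contractivity, up to a constant factor and an additive logarithm, however the negative weights are arranged.

Second, we show that the barrier is sharp up to constants. For every $p$, there is a method of order $p$ with $O_p(\kappa/\log\kappa)$ stages and bounded coefficients that contracts at every step size. Hence no order barrier remains at finite $\kappa$, and all fixed orders $p\ge2$ have the same cost up to constants.

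*Organization:* Section 2 states the problem, and Section 3 computes the Lipschitz constant of a step. Section 4 contains the two main theorems and examples. Section 5 concludes. The proofs are in the appendices.

*Notation:* The all-ones vector is $\mathbb 1$. For a matrix or vector, $|\cdot|$, $(\cdot)^+$ and $(\cdot)^-$ denote the entrywise absolute value, positive part and negative part. The spectral radius is $\rho(\cdot)$, and $\|A\|_\infty$ is the largest absolute row sum. The constants $\mathsf{Lip}$ and $\mathsf{osLip}$ are the Lipschitz and one-sided Lipschitz constants with respect to the state, as in [1]. Logarithms are natural.

## 2 Problem Setup

Consider $\dot x=f(t,x)$ on $\mathbb R^d$, with $f$ continuous. The norm is either $\ell_1$ or $\ell_\infty$, and all results hold for both. Diagonal weights can be removed by rescaling coordinates. A step of an $s$-stage method $(A,b)$ is
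$$
y_i=x+h\sum_{j=1}^sa_{ij}f(t+c_jh,y_j),\qquad x^+=x+h\sum_{j=1}^sb_jf(t+c_jh,y_j),\tag{1}
$$
where $c=A\mathbb 1$ and $b^\top\mathbb 1=1$. Order two means $b^\top c=1/2$.

For $0<\lambda<\ell$, let $\mathcal F(\lambda,\ell)$ consist of all $f$, in all dimensions, with $\mathsf{osLip}(f)\le-\lambda$ and $\mathsf{Lip}(f)\le\ell$. Put $\kappa=\ell/\lambda$.

**Definition 1 (Contractivity of a Method).** A method is

1. *nonexpansive at $h$* if, for every autonomous $f\in\mathcal F(\lambda,\ell)$, the stage equations have at most one solution and any two steps satisfy $\|x^+-\bar x^+\|\le\|x-\bar x\|$;
2. *$\kappa$-contractive* if, for every $h>0$ and every $f\in\mathcal F(\lambda,\ell)$, the stage equations have a unique solution and $x\mapsto x^+$ has Lipschitz constant less than one.

A method is *reducible* if there is a partition of the stages, not into singletons, such that $A$ preserves the vectors that are constant on each class. Merging the classes preserves $b^\top c$ and nonexpansiveness, and does not increase $\|A\|_\infty$.

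## 3 Lipschitz Constant of a Step

Set
$$
\theta=\frac{\kappa-1}{\kappa+1},\qquad R=\frac{h(\ell+\lambda)}2,\qquad\text{so that}\quad R(1-\theta)=h\lambda .
$$
Then $f\in\mathcal F(\lambda,\ell)$ if and only if
$$
hf=R(-\mathsf{id}+\theta g)\quad\text{with}\quad\mathsf{Lip}(g)\le1.\tag{2}
$$
To see this, take a row (for $\ell_\infty$) or column (for $\ell_1$) of the almost everywhere defined Jacobian. Let $-\delta$ be its diagonal entry and $\sigma$ its off-diagonal absolute sum. The conditions $\sigma-\delta\le-\lambda$ and $\sigma+|\delta|\le\ell$ are together equivalent to $|\delta-\frac{\ell+\lambda}2|+\sigma\le\frac{\ell-\lambda}2$.

Regard $x^+$ as stage $0$, and index the following matrices by $S=\{0,\dots,s\}$:
$$
K=\begin{bmatrix}0&b^\top\\0&A\end{bmatrix},\qquad P=P_R=RK(I+RK)^{-1},\qquad e=\mathbb 1-P\mathbb 1 .
$$
When $I+RK$ is invertible, (1) becomes $y_i=e_ix+\theta\sum_jP_{ij}g(t+c_jh,y_j)$. Define
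$$
\mathcal L=\sum_{l\ge0}\theta^l\,(|P|^l|e|)_0 .
$$

**Theorem 1 (Lipschitz Constant of a Step).**

1. If $I+RK$ is invertible and $\theta\rho(|P|)<1$, then for every $f\in\mathcal F(\lambda,\ell)$ the step is well-defined and has Lipschitz constant at most $\mathcal L$.
2. If the method is irreducible and nonexpansive at $h$, then $I+RK$ is invertible and $\mathcal L\le1$.

*Proof.* See Appendix A. ∎

This is Kraaijevanger's expansion [3], used without assuming $P\ge0$ and $e\ge0$.

## 4 Contractivity at Every Step Size

### 4.1 A Stage Barrier

**Theorem 2 (Lower Bound).** For every $\Lambda\ge1$ there are $\varepsilon_0,C_0>0$ with the following property. Let $\kappa\ge2$, and consider an $s$-stage method such that

1. $\|A\|_\infty\le\Lambda$;
2. $s\le\varepsilon_0\kappa/\log\kappa$;
3. the method is nonexpansive at every $h\le C_0(s+\log\kappa)/\ell$.

Then
$$
b^\top c-\frac12\ \ge\ \frac1{C_0(s+\log\kappa)} .
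$$
In particular, the method has order one.

*Proof.* See Appendix B. ∎

For comparison, $s$ implicit Euler substeps give $b^\top c-\frac12=\frac1{2s}$.

The idea of the proof is as follows. If the weights are nonnegative, $2b^\top c-1$ is the variance of the absorption time of a Markov chain with $s$ states, and it is at least $1/s$. This variance becomes visible only when $R$ is of order $s$. At that step size, strong contractivity tolerates negative weight of order $s/\kappa$, which may far exceed $1/s$. We therefore use a geometric sequence of step sizes simultaneously. Cutting time into windows of length about $1/\log\kappa$ limits the total effect of negative weights to $O(\log\kappa/\kappa)$.

### 4.2 Methods of Every Order

**Theorem 3 (Upper Bound).** For every $p\ge2$ there is $C_p$ with the following property. For every $\kappa\ge2$ there is a diagonally implicit method of order at least $p$ such that

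1. it has at most $C_p\kappa/\log\kappa$ stages;
2. $A\ge0$ entrywise and $\|A\|_\infty\le1$;
3. for all $h>0$ and $f\in\mathcal F(\lambda,\ell)$, the step is well-defined and has Lipschitz constant at most $1-\frac18\min\{1,h\lambda\}$.

*Proof.* See Appendix C. ∎

The method corrects $N$ implicit Euler substeps by signed terms of size $1/N$. These terms create no negative transition weight until $R$ is of order $\log N$. From there on, the contraction margin is of order $\log N/\kappa$ and absorbs them.

**Corollary 4 (Stage Cost).** Fix $p\ge2$ and $\Lambda\ge1$. The least number of stages of a $\kappa$-contractive method of order at least $p$ with $\|A\|_\infty\le\Lambda$ is $\Theta(\kappa/\log\kappa)$ as $\kappa\to\infty$.

### 4.3 Examples

**4.3.1 A second-order family.** Let $a_{ij}=1/(N+1)$ for $1\le j\le i\le N$, and $b_i=1/N$. The method has order two, and $x^+=((N+1)y_N-x)/N$. Here $P\ge0$, and the only entry of $e$ that can be negative is
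$$
e_0=\frac{(N+1)(1+\frac R{N+1})^{-N}-1}{N}.
$$
Consequently
$$
\mathcal L=\frac{(N+1)(1+\frac{h\lambda}{N+1})^{-N}-1}{N}+2e_0^- .
$$
If $R\le\log(N+1)$, then $e_0\ge0$ and $\mathcal L<1$. In general $e_0^-<1/N$, so Bernoulli's inequality gives $\mathcal L<1$ whenever $N\ge3$ and $h\lambda>2/(N-2)$. Since $h\lambda=2R/(\kappa+1)$, the method is $\kappa$-contractive if
$$
\kappa+1\le(N-2)\log(N+1).
$$

For $N=1$ this is the implicit midpoint method. The formula for $\mathcal L$ shows that it is $\kappa$-contractive exactly when $\kappa\le3$.

**4.3.2 Unbounded coefficients.** Let $\kappa\ge2$, $T=2\kappa+2$ and $\gamma=1/(2T-2)$. Take $A=\operatorname{diag}(1,T)$ and $b=(1+\gamma,-\gamma)$, so that $b^\top c=1/2$.

Both stages are implicit Euler steps, and $x^+=y_1+\gamma(hf(y_1)-hf(y_2))$. The Lipschitz constant is therefore at most
$$
(1+h\lambda)^{-1}+2\gamma\min\{2,h\ell\}.
$$
This is less than one, because $\gamma<1/(4\kappa)$ and $h\lambda/(1+h\lambda)\ge\min\{2,h\ell\}/(2\kappa)$. So Theorem 2 is false without a bound on the coefficients.

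## 5 Conclusion

For methods with bounded coefficient matrix, contractivity at every step size in $\ell_1$ or $\ell_\infty$ costs $\Theta(\kappa/\log\kappa)$ stages at each fixed order above one. Below that number, a step restriction essentially as in the classical theory persists. Above it, no restriction is needed. We have not determined the leading constant or its dependence on $p$ and $\Lambda$.

## Appendix A. Proof of Theorem 1

(Proof of 1.) Choose a positive vector $u$ with $\theta|P|u<u$. The map defining the stages is a contraction in the norm $\max_i\|y_i\|/u_i$. The vector $\delta$ of stage distances satisfies $\delta\le|e|\,\|x-\bar x\|+\theta|P|\delta$, which gives the bound.

(Proof of 2.) Uniqueness for $hf=-R\,\mathsf{id}$ shows that $I+RK$ is invertible. Let $G$ be the block of $P$ indexed by $1,\dots,s$. It has the same invariant subspaces as $A$.

We first separate the stages, following Hundsdorfer and Spijker [7]. Start with the one-class partition $\mathcal P_0$. Choose $\xi^{(l)}$ generic among the vectors constant on the classes of $\mathcal P_l$. Refine $\mathcal P_l$ by the values of $G\xi^{(l)}$ to obtain $\mathcal P_{l+1}$. By irreducibility, this process ends with singletons.

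Put $\xi=\sum_l\tau^l\xi^{(l)}$ and $z=G\xi$, with $\tau>0$ small. If $i$ and $j$ are first separated in $\mathcal P_{l+1}$, then $|z_i-z_j|$ is of exact order $\tau^l$, while $\xi_i-\xi_j=O(\tau^{l+1})$. Hence the $z_i$ are distinct, and $z_i=\sum_jG_{ij}\psi(z_j)$ for a scalar function $\psi$ with arbitrarily small Lipschitz constant.

Next, index coordinates by the words $w=(i_1,\dots,i_l)$ in $\{1,\dots,s\}$ of length at most $L$. Put $\alpha_w=P_{0i_1}P_{i_1i_2}\cdots P_{i_{l-1}i_l}e_{i_l}$ and $\alpha_\emptyset=e_0$. Define matrices $N_j$ of norm at most one, and a vector $x$, as follows:

- For $\ell_1$, let $N_j$ map the basis vector of $w$ to that of $jw$, and let $x$ be the basis vector of $\emptyset$.
- For $\ell_\infty$, let $(N_jy)_w=y_{wj}$, and let $x_w=\operatorname{sgn}\alpha_w$.

Words that become too long contribute zero. For $0<\theta'<\theta$, the linear system $y_i=e_ix+\theta'\sum_jP_{ij}N_jy_j$ has a solution with
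$$
y_0=\sum_w\theta'^{\,l}\alpha_wN_{i_1}\cdots N_{i_l}x,\qquad \|y_0\|\ge\|x\|\sum_w\theta'^{\,l}|\alpha_w| .
$$

Let $N(z)$ be the bounded piecewise linear interpolant with $N(z_j)=N_j$. Let $\operatorname{sat}$ clip each coordinate to $[-\epsilon,\epsilon]$. Define an autonomous $f$ by (2), with
$$
\theta g(z,x)=\bigl(\psi(z),\ \theta'N(z)\operatorname{sat}(x)\bigr).
$$
For small $\tau$, and then small $\epsilon$, we have $\mathsf{Lip}(g)\le1$. Compare the steps from $(0,0)$ and from $(0,tx)$, with $t$ so small that no stage is clipped. This gives $\sum_w\theta'^{\,l}|\alpha_w|\le1$. Let $L\to\infty$ and $\theta'\uparrow\theta$. ∎

## Appendix B. Proof of Theorem 2

We may assume $\Lambda\ge2$. By taking $\varepsilon_0$ small, we may also assume that $\kappa$ is large. The letter $C$ denotes constants depending only on $\Lambda$. Put
$$
r=2500\log\kappa,\qquad v=2b^\top c-1 .
$$
Let $m_*$ be the least number of the form $50^lr$, $l\ge0$, that is at least $C_1(s+\log\kappa)$. The constant $C_1\ge2500$ is chosen in B.5.

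The *levels* are $m=r,50r,\dots,m_*$. At level $m$ we use the step size with $R=m+r$, so that $R\le2m$. We set $C_0=200C_1$. Finally, we take $\varepsilon_0$ so small that
$$
R\le\eta\kappa/\log\kappa\quad\text{at every level},\tag{3}
$$
where $\eta\le1$ is a sufficiently small constant depending on $\Lambda$. The constants $C$ do not depend on $C_1$ or $\eta$. It suffices to prove $v\ge1/m_*$.

### B.1 The negative weights are small

Merge stages until the method is irreducible, and apply Theorem 1. Then delete the stages that cannot be reached from $0$ in the graph of $K$, or equivalently of $P$. This changes neither $\mathcal L$ nor $v$. We keep $s$ as an upper bound on the number of stages.

As $R\to0$, we have $\mathcal L=1-R+\theta R\|b\|_1+O(R^2)$. Hence
$$
\|b\|_1\le1/\theta,\qquad\|b^-\|_1\le1/(\kappa-1),\qquad\|K\|_\infty\le\Lambda .
$$

Extend $c$ to $c=K\mathbb 1$, so that $c_0=1$. Add an absorbing state $\partial$, with $c_\partial=0$ and $P_{i\partial}=e_i$. The extended rows sum to one. Matrix products always refer to the block indexed by $S$.

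Let $\delta_0$ be the unit vector at $0$, and define
$$
\nu_i=\sum_{j\in S\cup\{\partial\}}P_{ij}^-,\qquad\pi^\top=\delta_0^\top\sum_{l\ge0}\theta^l|P|^l .
$$
Every state can reach $\partial$, since otherwise $I-P$ would be singular. Therefore $\mathcal L\le1$ implies that $\pi$ is finite and $\theta\rho(|P|)<1$.

**Lemma 5.** At every level, $\pi^\top\nu\le CR/\kappa$.

*Proof.* Put $\Pi=\pi^\top\mathbb 1-1$. We have $\theta\pi^\top|P|=(\pi-\delta_0)^\top$ and $|e|=\mathbb 1+2\nu-|P|\mathbb 1$. These give
$$
\mathcal L=\pi^\top|e|=1+2\pi^\top\nu-\frac{2\Pi}{\kappa-1},\qquad\text{so}\quad\pi^\top\nu\le\frac\Pi{\kappa-1}.
$$
The vector $y=c+\mathbb 1/R$ satisfies $Py=c$ and $\|y\|_\infty\le\Lambda+1$. Thus $|P|y\le c+2(\Lambda+1)\nu$. Multiplying by $\pi^\top$ yields
$$
\frac\Pi R\le1+2(\Lambda+1)\pi^\top\nu+\frac{2(\Lambda+1)\Pi}{\kappa-1}\le1+\frac{4(\Lambda+1)\Pi}{\kappa-1}.
$$
By (3), $\Pi\le2R$. ∎

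### B.2 Windows

Put $a=1/(4\Lambda)$ and $q=\lceil2\log\kappa\rceil$. Since $\|P_a\|_\infty\le1/3$, we have $\|P_a^q\|_\infty\le\kappa^{-2}$. Define, independently of the level,
$$
\omega^\top=\delta_0^\top(I-P_a^q)(I+rK).
$$
This vector differs from $(1,rb^\top)$ by $O(r\kappa^{-2})$ in $\ell_1$. Hence
$$
\|\omega^+\|_1\le2r,\qquad\|\omega^-\|_1\le Cr/\kappa.\tag{4}
$$
We also claim that, at every level,
$$
|\omega|\le\delta_0+4(r/R)\,\pi.\tag{5}
$$

To prove (5), write
$$
\omega^\top=\delta_0^\top\Bigl[\sum_{j=0}^{q-1}P_a^j+\Bigl(\frac ra-1\Bigr)\sum_{j=1}^qP_a^j\Bigr],\qquad P_a=\frac aR\sum_{l\ge1}\Bigl(1-\frac aR\Bigr)^{l-1}P^l .
$$
Thus $P_a^j$ is a mixture of powers of $P$ with nonnegative coefficients. The coefficient of $P^l$ in $\sum_{j=1}^qP_a^j$ is $(a/R)\Pr[\mathrm{Bin}(l-1,a/R)<q]$.

Put $t=1-R(1-\theta)/a$. Markov's inequality for $t^{\mathrm{Bin}}$ bounds this coefficient by $(a/R)t^{-q}\theta^{l-1}$. By (3), $t^{-q}\le2$. Since $\theta\ge1/2$, (5) follows.

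A *window* is a sequence $(i_0,\dots,i_n;j)$ with $i_l\in S$ and $j\in S\cup\{\partial\}$. With $\zeta=m/R$, its weight at level $m$ is
$$
\mu_m=\omega_{i_0}\Bigl(\prod_{l=1}^n\zeta P_{i_{l-1}i_l}\Bigr)P_{i_nj}\cdot\begin{cases}1-\zeta,&j\in S,\\1,&j=\partial.\end{cases}
$$
Define $\tilde\mu_m$ by the same formula, with $\omega^+$ in place of $\omega$ and $\tilde P_{ij}=P_{ij}^+/(1+\nu_i)$ in place of $P_{ij}$.

Thus $\tilde\mu_m$ is a positive measure of mass at most $2r$. It describes a Markov chain that stops on absorption, and otherwise stops with probability $r/R$ after each step. Given $i_0$, the length $n$ is dominated by a geometric variable of mean $m/r$.

Write
$$
\Delta=c_j-c_{i_0},\qquad Z=\Delta+n/m .
$$
Note that $|Z|\le C(1+nr/R)$.

**Lemma 6.** The following hold at every level.

1. $\int(1+nr/R)^2\,d|\mu_m-\tilde\mu_m|\le CR/\kappa$.
2. For $m>r$, the distribution of $(i_0,n,j)$ under $\mu_{m/50}$ is obtained from that under $\mu_m$ by replacing $n$ with $\mathrm{Bin}(n,1/50)$.
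3. $\int(Z^2-n/m^2)\,d\mu_m=v+O(\kappa^{-2})$.
4. If $|F|\le1$ and $F(\partial)=0$, then $\int(F(i_0)-F(j))\,d\mu_m=F(0)+O(\kappa^{-2})$.

*Proof.* (1) By (4), replacing $\omega^+$ with $\omega$ in $\tilde\mu_m$ costs at most $Cr/\kappa$. Then replace $\tilde P$ with $P$ one transition at a time, starting from the first. The extended $i$th rows of $P$ and $\tilde P$ are at $\ell_1$-distance $2\nu_i$, and the transitions not yet replaced are stochastic. With $\zeta'=1-r/(2R)$, the total cost is at most
$$
C\sum_{l\ge0}\zeta^l(1+lr/R)^2\,|\omega|^\top|P|^l\nu\ \le\ C\sum_{l\ge0}\zeta'^{\,l}\,|\omega|^\top|P|^l\nu .
$$
By (3), $1-\zeta'/\theta\ge r/(4R)$. Also $\pi^\top|P|\le\pi^\top/\theta$. So (5) bounds the last sum by $C\pi^\top\nu$, and Lemma 5 applies.

(2) Put $\Gamma_\sigma=(I+(r+\sigma)K)^{-1}$ with $\sigma=m(1-z)$. Summing a geometric series, the generating function of $n$, at the argument $z$ and for fixed $i_0=i$ and $j$, equals
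$$
\omega_i(rK\Gamma_\sigma)_{ij}\quad(j\in S),\qquad\omega_i(\Gamma_\sigma\mathbb 1)_i\quad(j=\partial).
$$
It depends on $m$ and $z$ only through $\sigma$. Binomial thinning replaces $1-z$ by $(1-z)/50$, which proves the claim.

(3) Omit the factor $\omega_i$, write $\Gamma=\Gamma_0=I-P_r$, and differentiate at $\sigma=0$. As vectors indexed by $i_0$, the signed expectations are
$$
\mathbb E\frac nm=\Gamma c,\qquad\mathbb E\frac{n(n-1)}{m^2}=2K\Gamma^2c,\qquad\mathbb E\frac{nc_j}m=K\Gamma(I-\Gamma)c,
$$
$$
\mathbb Ec_j=(I-\Gamma)c,\qquad\mathbb Ec_j^2=(I-\Gamma)c^2,
$$
where $c^2$ is the entrywise square. It follows that $\mathbb E(Z^2-n/m^2)=\Gamma w$, with $w=2Kc-c^2$. Now use $\omega^\top\Gamma=\delta_0^\top(I-P_a^q)$ and $w_0=v$.

(4) The integral equals $\omega^\top\Gamma F$. ∎

### B.3 Passing between levels

Define
$$
X_m=\frac{rn+r^2+m}{m^2},\qquad\varphi_m=\min\{Z^2,X_m\}-\frac n{m^2}.
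$$
Note that $|\varphi_m|\le X_m$ and $X_m\ge1/m$.

**Lemma 7.** $v\ge\int\varphi_{m_*}\,d\tilde\mu_{m_*}-Cr/\kappa$.

*Proof.* Fix a level $m>r$, and fix $n$ and $\Delta$. Let $n'\sim\mathrm{Bin}(n,1/50)$. Let $Z'$, $X'$ and $\varphi'$ be the quantities at level $m/50$ evaluated at $(n',\Delta)$, and write $X=X_m$. We claim that
$$
-CX/\kappa\ \le\ \mathbb E\varphi'-\varphi_m\ \le\ CX.\tag{6}
$$
The upper bound follows from $\mathbb EX'\le2500X$.

For the lower bound, put $\xi=Z'-Z=(50n'-n)/m$. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=49n/m^2\le X$ and $\mathbb E\xi^4\le CX^2$. Moreover,
$$
\mathbb E\varphi'-\varphi_m=\mathbb E\min\{Z'^2,X'\}-\min\{Z^2,X\}-\mathbb E\xi^2 .
$$
By Hoeffding's inequality, the event $\mathcal G=\{|50n'-n|\le\sqrt{rn}\}$ has probability at least $1-2\kappa^{-2}$. On $\mathcal G$ we have $\xi^2\le X$ and $50n'\ge(n-r)/2$, and hence $X'\ge25X$. There are two cases.

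- If $Z^2\le16X$, then $Z'^2\le X'$ on $\mathcal G$. By Cauchy–Schwarz, $\mathbb E\min\{Z'^2,X'\}\ge Z^2+\mathbb E\xi^2-CX/\kappa$.
- If $Z^2>16X$, then $\min\{Z'^2,X'\}\ge9X$ on $\mathcal G$. Its expectation is therefore at least $2X\ge X+\mathbb E\xi^2$.

This proves (6).

Let $Q_m=\int\varphi_m\,d\mu_m$. We have $X_m\le C(1+nr/R)(1+r^2/m)/m$. Combining this with (6) and Lemma 6(1)–(2) gives
$$
Q_{m/50}\ge Q_m-\frac C\kappa\Bigl(1+\frac{r^2}m\Bigr).
$$
There are $O(\log\kappa)$ levels, and $\sum_m r^2/m\le2r$. The errors therefore sum to at most $Cr/\kappa$.

At the first level, Lemma 6(3) and Lemma 6(1) give
$$
v+O(\kappa^{-2})-Q_r=\int(Z^2-X_r)^+\,d\mu_r\ge-Cr/\kappa .
$$
At the last level, replacing $\mu_{m_*}$ with $\tilde\mu_{m_*}$ costs at most $Cr/\kappa$. ∎

### B.4 A truncated least-variability inequality

The Aldous–Shepp theorem bounds a variance, whereas Lemma 7 requires a truncated variance. The next lemma supplies one. It uses the standard loop decomposition of a path [8], and the fact that geometric sums are "new worse than used" [9].

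**Lemma 8.** Let $k$ be the number of distinct states among $i_0,\dots,i_n$. For any $M>0$ and any function $\alpha$ of $(i_0,j)$,
$$
\int\min\{(n-\alpha)^2,M\}\,d\tilde\mu_m\ \ge\ \frac1{96}\int\min\Bigl\{\frac{(n+1-k)^2}k,M\Bigr\}\,d\tilde\mu_m .
$$

*Proof.* Put $u_1=i_0$, and let $u_{l+1}$ be the state that follows the last visit to $u_l$. This gives distinct states $u_1,\dots,u_{k'}$, with $u_{k'}=i_n$ and $k'\le k$.

The path splits uniquely into loops at $u_l$ that avoid $u_1,\dots,u_{l-1}$, joined by single steps. Its weight factorizes accordingly. Condition on $u_1,\dots,u_{k'}$ and $j$. The loop lengths $L_l$ are then independent, and $n+1=k'+\sum_lL_l$.

Each $L_l$ is a sum of a geometric number of independent, identically distributed excursion lengths. Restart this sum when it first reaches or exceeds $u$. This gives, for $u,t\ge0$,
$$
\Pr[L_l\ge u+t]\ge\Pr[L_l\ge u]\Pr[L_l\ge t].
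$$
Let $L_l'$ be an independent copy of $L_l$. For $t>0$ it follows that
$$
\Pr[|L_l-L_l'|\ge t]\ \ge\ 2\Pr[L_l\ge L_l']\Pr[L_l\ge t]\ \ge\ \Pr[L_l\ge t].
$$

The differences $L_l-L_l'$ are independent and symmetric. By the Paley–Zygmund inequality, a sum with independent random signs has square at least half its variance with probability at least $1/12$. With $n'+1=k'+\sum_lL_l'$, we obtain
$$
4\,\mathbb E\min\{(n-\alpha)^2,M\}\ge\mathbb E\min\{(n-n')^2,M\}\ge\frac1{24}\mathbb E\min\Bigl\{\sum_lL_l^2,M\Bigr\}.
$$
Finally, $\sum_lL_l^2\ge(n+1-k')^2/k'\ge(n+1-k)^2/k$. ∎

### B.5 The last level

Write $m=m_*$ and $\tilde\mu=\tilde\mu_{m_*}$. Suppose, for a contradiction, that $v<1/m$. The geometric bound on $n$ gives
$$
\int\frac n{m^2}\,d\tilde\mu\le\frac2m,\qquad\int\frac{n^2}{m^2}\,d\tilde\mu\le\frac6r.\tag{7}
$$
Lemma 6(1), Lemma 6(3) and (3) then give $\int Z^2d\tilde\mu\le C/r$. Hence
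$$
\int\Delta^2\,d\tilde\mu\le C_2/r\tag{8}
$$
for a constant $C_2\ge1$ depending only on $\Lambda$.

Choose constants in the following order:
$$
D_0=10C_2,\qquad\beta=\frac{0.3}{D_0},\qquad\delta=\frac\beta{16},\qquad\epsilon=\frac{\beta\delta^2}{10^4},\qquad D=\max\Bigl\{D_0,\sqrt{\frac{3C_2}{\epsilon\beta}}\Bigr\}.
$$
Then choose $C_1$ so large that $8D(s+1)\le\epsilon m$ and $r\le\delta m$. We show that many windows are long but visit few distinct states.

*Many windows start where the nodes are sparse.* Let $Y$ be the set of $y\in(0,1)$ such that at most $8D(s+1)/r$ indices $i\in S$ satisfy $|c_i-y|\le2D/r$. The integral of this count over $y$ is at most $4D(s+1)/r$. So $Y$ has Lebesgue measure at least $1/2$.

Apply Lemma 6(4) with $F(i)$ equal to the measure of $Y\cap(-\infty,c_i)$. Together with Lemma 6(1), this gives
$$
\int(F(i_0)-F(j))\,d\tilde\mu\ge0.4 .
$$
The integrand is at most $|\Delta|$. By (8), windows with $|\Delta|>D_0/r$ contribute at most $C_2/D_0=0.1$. Any other window has integrand at most $D_0/r$, and contributes only if $\operatorname{dist}(c_{i_0},Y)\le D_0/r$.

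Windows with $\operatorname{dist}(c_{i_0},Y)\le D_0/r$ therefore have mass at least $\beta r$. For each of them, at most $\epsilon m/r$ states have their node within $D/r$ of $c_{i_0}$.

*Few windows make many distant visits.* Let $V$ count the indices $1\le l\le n$ with $|c_{i_l}-c_{i_0}|>D/r$. Each arrival in $S$ ends the window with probability $r/R$. Hence, by (8),
$$
\int V\,d\tilde\mu=\frac mr\,\tilde\mu\bigl(j\in S,\ |\Delta|>D/r\bigr)\le\frac{C_2m}{D^2}.
$$
Windows with $V>\epsilon m/r$ thus have mass at most $\beta r/3$.

*Few windows are short.* Lemma 6(4), applied to the indicator of $S$, and Lemma 6(1) give $\tilde\mu(j=\partial)\le2$. Hence, for large $\kappa$,
$$
\tilde\mu(n<\delta m/r)\le2r(\delta+r/R)+2\le\beta r/3 .
$$

It follows that windows of total mass at least $\beta r/3$ have both $k\le2\epsilon m/r$ and $n\ge\delta m/r$. For these windows,
$$
\frac{(n+1-k)^2}k\ge\frac{\delta^2m}{8\epsilon r},
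$$
and the right side is at most $m$ for large $\kappa$. Apply Lemma 8 with $\alpha=-m\Delta$ and $M=m$:
$$
\int\min\{Z^2,1/m\}\,d\tilde\mu\ \ge\ \frac1{96m^2}\cdot\frac{\beta r}3\cdot\frac{\delta^2m}{8\epsilon r}\ \ge\ \frac4m .
$$
Since $X_m\ge1/m$, this and (7) give $\int\varphi_m\,d\tilde\mu\ge2/m$.

Lemma 7 now yields $v\ge2/m-Cr/\kappa$. By (3), with $\eta$ small, this is at least $1/m$. This contradiction proves the theorem. ∎

## Appendix C. Proof of Theorem 3

In this appendix, constants depend only on $p$. It suffices to treat large $\kappa$, since $\mathcal F(\lambda,\ell)$ grows with $\ell$. We suppress the time argument of $f$.

### C.1 Construction

Put $\tau_k=k/(2p)$ for $0\le k\le p$, and $t_l=(p+l)/(2p)$ for $1\le l\le p$. Choose numbers $\alpha_l$ and $\sigma_{lk}$ such that, for polynomials $Q$,
$$
\sum_l\alpha_lQ(t_l)=\int_0^1Q\quad(\deg Q<p),\qquad\sum_k\sigma_{lk}Q(\tau_k)=Q''(t_l)\quad(\deg Q\le p).
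$$
Let $N$ be a multiple of $2p$. Set $\beta_{Nt_l,N\tau_k}=-\alpha_l\sigma_{lk}/2$, and let all other $\beta_{ij}$ vanish. Then $B=\sum_{i,j}|\beta_{ij}|$ is independent of $N$.

The main stages are defined by $u_0=x$ and
$$
u_i=u_{i-1}+\frac hNf(u_i)+\frac1N\sum_{j<i}\beta_{ij}u_j,\qquad1\le i\le N.\tag{9}
$$
Since $\sum_j\beta_{ij}=\sum_jj\beta_{ij}=0$, these are diagonally implicit Runge–Kutta stages with nodes $i/N$.

Let $\mathsf t$ range over the rooted trees with at most $p$ vertices. We use the standard elementary weights [10]
$$
\Phi_i(\mathsf t)=\prod_{\mathsf t'}\sum_ja_{ij}\Phi_j(\mathsf t'),
$$
where $\mathsf t'$ runs over the subtrees attached to the root.

As polynomials in the entries of a lower triangular $p\times p$ matrix, the $\Phi_p(\mathsf t)$ are linearly independent. Indeed, give the vertices of $\mathsf t$ distinct labels, decreasing away from the root, with the root labelled $p$. The monomial formed from its edges occurs in $\Phi_p(\mathsf t)$ and for no other tree.

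Hence there are finitely many such matrices, with entries in $(0,1/p]$ on and below the diagonal, whose vectors $(\Phi_p(\mathsf t))_{\mathsf t}$ form a basis. Use each of them as an auxiliary block of stages started at $x$, and let $z_l$ be the last stage of block $l$. The output is
$$
x^+=u_N+h\sum_l\gamma_lf(z_l).
$$
There is a unique choice of $\gamma$ that satisfies all conditions for order $p$. The method has $N+O(1)$ stages.

### C.2 The auxiliary weights are $O(N^{-2})$

Consider the triangular system $\dot Y_{\mathsf t}=\prod_{\mathsf t'}Y_{\mathsf t'}$ with $Y(0)=0$. The conditions for order $p$ state that one step with $h=1$ reproduces $Y(1)$. So it suffices to show that $u_N-Y(1)=O(N^{-2})$.

Each $Y_{\mathsf t}$ is a monomial of degree $|\mathsf t|$. Let $\Psi(t)$ be the transition matrix of the linearized system from time $t$ to time $1$. Its $(\mathsf t,\mathsf s)$ entry is a polynomial of degree at most $|\mathsf t|-|\mathsf s|$. Hence $\Psi Y''$ has degree at most $p-2$.

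Inserted in (9), the exact solution leaves the defect
$$
\frac{Y''(i/N)}{2N^2}+\frac1N\sum_j\beta_{ij}Y(j/N)+O(N^{-3}).
$$
These defects have total size $O(1/N)$, so the discrete Gronwall inequality gives $u_i-Y(i/N)=O(1/N)$. Linearizing the error recursion then gives
$$
u_N-Y(1)=\frac1{2N}\Bigl[\int_0^1\Psi Y''\,dt-\sum_l\alpha_l\Psi(t_l)Y''(t_l)\Bigr]+O(N^{-2}).
$$
The bracket vanishes by the choice of the $\alpha_l$. Thus $\gamma=O(N^{-2})$.

### C.3 Contractivity

By (2), an equation $z-ahf(z)=y$ with $a>0$ has a unique solution, and this solution is a nonexpansive function of $y$. So all stages are well-defined.

By induction within each auxiliary block, the maps $x\mapsto z_l$ and $x\mapsto hf(z_l)$ have Lipschitz constants at most $C$. Since also $\mathsf{Lip}(hf)\le2R$, the auxiliary term in $x^+$ has Lipschitz constant at most
$$
CN^{-2}\min\{1,R\}.\tag{10}
$$

Put $\varrho=(1+R/N)^{-1}$. Inserting (2) in (9) and solving the linear part gives
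$$
u_i=H_{i0}\,x+\frac{\varrho\theta R}N\sum_{j=1}^iH_{ij}\,g(u_j),\qquad H_{ij}=\varrho^{\,i-j}(1+\epsilon_{ij}).
$$
Since $\tau_k\le1/2<t_l$, a path from $j$ to $i$ uses at most one coefficient $\beta$. Hence $|\epsilon_{ij}|\le B\varrho^{-N}/N\le B\exp(R)/N$.

For $N\ge B^2$ and $R\le R_0:=\frac12\log N$, all $H_{ij}$ are therefore nonnegative. At $R=0$, the numbers $H_{ij}/N$ are the Runge–Kutta coefficients of the main stages. This proves $A\ge0$. The row sums are the nodes, which are at most one, so $\|A\|_\infty\le1$.

Choose $N=O(\kappa/\log\kappa)$ with $N\log N\ge C'(\kappa+1)$, where $C'$ is a large constant. For large $\kappa$ we have $\log N\le\kappa+1$, and $N^2/\kappa$ is as large as we need.

*Case $R\le R_0$.* Here $h\lambda\le1$. Since $H\ge0$, the Lipschitz constant of $u_N$ is at most the value of $u_N$ in the scalar problem with $g=\mathsf{id}$ and $x=1$. That problem is (9) with $f(u)=-\lambda u$.

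In it, $|u_j-1|\le h\lambda$ for $j\le N/2$. As the rows of $\beta$ sum to zero,
$$
\mathsf{Lip}(u_N)\le\frac1{1+h\lambda}+\frac{Bh\lambda}N\le1-\frac{h\lambda}4 .
$$
Since $R=h\lambda(\kappa+1)/2$, the term (10) is at most $h\lambda/8$.

*Case $R>R_0$.* Let $\delta_i$ be the Lipschitz constant of $u_i$. By (2) and (9),
$$
(1+h\lambda/N)\,\delta_i\le\delta_{i-1}+\frac1N\sum_j|\beta_{ij}|\,\delta_j .
$$
We have $\delta_j\le1$ for $j\le N/2$, so $\delta_N\le(1+h\lambda)^{-1}+B/N$. Adding (10) gives
$$
\mathsf{Lip}(x^+)\le1-\frac12\min\{1,h\lambda\}+\frac CN .
$$
In this case $\min\{1,h\lambda\}\ge\log N/(\kappa+1)\ge C'/N$. For $C'\ge4C$, the Lipschitz constant is at most $1-\frac14\min\{1,h\lambda\}$. ∎
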